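# The cost of omitting the serious step condition in a parallelizable augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method SDM-GS-ALM of Boland, Christiansen, Dandurand, Eberhard and Oliveira accepts a multiplier update only when a serious step condition holds. We ask whether the condition can be omitted if the inner approximation retains enough of the points generated. For linear objectives, a fixed penalty and $d$ relaxed constraints, we show that it can be omitted when all points are retained. The worst-case iteration count at a fixed small accuracy then lies between $\exp(cd^{1/3})$ and $\exp(Cd^{1/2})$, so it is superpolynomial but subexponential. On the instances giving the lower bound, the method with the condition finds the exact dual value in a number of iterations independent of $d$. If only the last $M$ points are retained, the method without the condition can cycle in dimension $O(\log^3M)$. The upper bound rests on a new inequality for curves in $\mathbb R^d$.

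## 1 Introduction and Background

We consider the problem

$$\min_{x,z}\{f(x): Qx=z,\ x\in X,\ z\in Z\},\tag{1}$$

where $f$ is linear, $X$ is compact and possibly nonconvex, and $Z$ is a linear subspace meeting $Q\operatorname{conv}(X)$. Relaxing $Qx=z$ gives the dual function and the finite dual value

$$\phi(\omega):=\min_{x\in X}\{f(x)+\omega^\top Qx\},\qquad \zeta:=\sup_{\omega\in Z^\perp}\phi(\omega).$$

We write $d:=\dim Z^\perp\ge1$ for the number of independent relaxed constraints.

Boland et al. [4] compute $\zeta$ with SDM-GS-ALM. Each iteration makes Gauss–Seidel sweeps on the augmented Lagrangian over an inner approximation of $\operatorname{conv}(X)$, and then solves one linear subproblem over $X$. A serious step condition (SSC) decides whether the multiplier moves. Test 1 of [4] also runs the method with the SSC switched off, and finds that this matters mainly for large penalties. That *unconditional* variant is not analyzed there, and it raises two questions.

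**Memory:** Can a large inner approximation do the work of the SSC?

**Cost:** If it can, how many iterations are lost?

The penalty $\rho$ is fixed throughout. Normalize by $\rho=1$ and $\|Qx\|\le2$ on $X$, and start within unit distance of a dual solution. Let $N(d,\epsilon)$ be the worst-case number of iterations, in dimension at most $d$, that the unconditional variant needs to produce a bound of at least $\zeta-\epsilon$ when it discards nothing. We prove that, for $\epsilon<1/10$ and all large $d$,

$$\exp\big(c\,d^{1/3}\big)\ \le\ N(d,\epsilon)\ \le\ \exp\big(C\sqrt d\,\epsilon^{-2}\ln(1/\epsilon)\big).\tag{2}$$

Here and below, $c$ and $C$ denote positive absolute constants. Both bounds hold for every number of sweeps.

The closest earlier work is the FW-PH method [3]. With its parameter $\alpha=0$ and one simplicial decomposition step per iteration, it is the unconditional variant with one sweep. Proposition 3 of [3] shows that its bounds converge when $\operatorname{conv}(X)$ is a polytope and the initial inner approximations share a first-stage point. The proof waits until no new vertex appears, and gives no rate. Our lower bound holds under these hypotheses. Our upper bound, which concerns the average and hence the best bound, needs neither of them. Other Frank–Wolfe augmented Lagrangian methods [9, 14] avoid a test by shortening the dual step.

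When $Z=\{0\}$, SDM-GS-ALM is the proximal bundle method, whose complexity is $O(\epsilon^{-3})$ in every dimension [7, 11]. The unconditional variant is then the proximal cutting plane method [2, Section 5.3]. Removing the proximal term as well gives Kelley's method, which takes exponentially many iterations in $d$ on Nemirovski's example [10, Example XV.1.1.2]. We know of no earlier superpolynomial lower bound or subexponential upper bound for the method between these two.

The exponents in (2) have a counterpart in matrix theory. Our instances encode a low-rank approximation of the $N\times N$ triangular sign matrix, for whose approximate rank the bounds $\Omega(\log^2N)$ and $O(\log^3N)$ appear in [1]. We need a shift-invariant construction and a one-sided obstruction, and we prove both directly. The principle that finite dimension constrains the paths of descent methods is familiar from self-contracted curves [6], although our paths need not be self-contracted.

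Section 2 states the method and its basic estimates. Section 3 constructs the hard instances, and Section 4 proves the upper bound. Section 5 concludes, and Appendix A proves the inequality for curves.

## 2 The method with and without the SSC

Let $P$ be the orthogonal projection onto $Z$, and let $\Lambda>0$ satisfy $\|Qx\|\le\Lambda$ on $X$. Put

$$L_\rho(x,z,\omega):=f(x)+\omega^\top Qx+\tfrac\rho2\|Qx-z\|^2 .$$

For linear $f$, the main loop of [4, Algorithm 3] is as follows. Its initialization pass establishes the preconditions.

> **Algorithm 1.** *Preconditions:* $\omega^0\in Z^\perp$; $z^0\in Z$ with $\|z^0\|\le\Lambda$; $D^1\subseteq\operatorname{conv}(X)$ is compact and convex, and contains a minimizer $\widehat x^0$ for $\phi(\omega^0)$.
>
> For $k=1,2,\dots$:
>
> 1. Set $z^{k,0}=z^{k-1}$. For $i=1,\dots,t_{\max}$, choose $x^{k,i}\in\arg\min_{x\in D^k}L_\rho(x,z^{k,i-1},\omega^{k-1})$ and set $z^{k,i}=PQx^{k,i}$.
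> 2. Call the last pair $(x^k,z^k)$. Set $r^k=Qx^k-z^k$, $E_k=L_\rho(x^k,z^k,\omega^{k-1})$ and $\widetilde\omega^k=\omega^{k-1}+\rho r^k$.
> 3. Compute the bound $\phi(\widetilde\omega^k)$ and a corresponding minimizer $\widehat x^k\in X$.
> 4. Choose a compact convex $D^{k+1}\subseteq\operatorname{conv}(D^k\cup\{\widehat x^k\})$ containing $x^k$ and $\widehat x^k$.
> 5. Set $\omega^k=\widetilde\omega^k$ (serious step) or $\omega^k=\omega^{k-1}$ (null step).

The *conditional* variant, with parameter $\gamma\in(0,1)$, takes a serious step exactly when

$$\phi(\widetilde\omega^k)-\phi(\omega^{k-1})\ge\gamma\,\delta_k,\qquad \delta_k:=E_k+\tfrac\rho2\|r^k\|^2-\phi(\omega^{k-1}).$$

The *unconditional* variant always takes one.

A run is *untrimmed* if $D^{k+1}$ is always the whole hull in Step 4. It has *memory $\mu$* if it is untrimmed for $k<\mu$, and afterwards $D^{k+1}$ is the hull of $x^k,\widehat x^k,\dots,\widehat x^{k-\mu+1}$. When $X$ is a product, hulls may be formed block by block, as in [4]. Our proofs cover both conventions.

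Define

$$e^{k,i}:=Qx^{k,i}-z^{k,i-1},\qquad \chi_k:=\Big(\frac1{t_{\max}}\sum_i\|e^{k,i}\|^2\Big)^{1/2}\le2\Lambda .$$

**Lemma 1.** *For either variant, all $\omega\in Z^\perp$, all $x\in D^k$ and each $e=e^{k,i}$,*

$$\phi(\omega)\le f(x^k)+\omega^\top r^k=E_k+\tfrac1{2\rho}\big(\|\omega-\omega^{k-1}\|^2-\|\omega-\widetilde\omega^k\|^2\big),\tag{3}$$

$$E_k\le f(x)+(\omega^{k-1})^\top Qx+\rho\,e^\top(Qx-z^{k,i-1})-\tfrac\rho2\|e\|^2-\tfrac\rho2\|Pe\|^2.\tag{4}$$

*Moreover $E_k\ge\phi(\omega^{k-1})$. If $k=1$ or step $k-1$ was serious, then*

$$E_k-\phi(\omega^{k-1})\le2\rho\Lambda\min\{\Lambda,\chi_k\}.\tag{5}$$

*Proof.* The inequality in (3) and the lower bound on $E_k$ hold because $x^k\in\operatorname{conv}(X)$ and $z^k\in Z$. The equality in (3) follows by expanding the squares.

Write $\omega'=\omega^{k-1}$ and $z'=z^{k,i-1}$. The optimality condition for $x^{k,i}$ gives

$$f(x^{k,i})+\omega'^\top Qx^{k,i}\le f(x)+\omega'^\top Qx+\rho\,e^\top(Qx-z')-\rho\|e\|^2 .$$

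Add $\frac\rho2\|Qx^{k,i}-z^{k,i}\|^2=\frac\rho2(\|e\|^2-\|Pe\|^2)$ to both sides. Later sweeps do not increase $L_\rho$, so (4) follows.

For (5), take $x=\widehat x^{k-1}$ in (4). This gives $E_k-\phi(\omega^{k-1})\le2\rho\Lambda\|e\|-\frac\rho2\|e\|^2$. Now choose the shortest $e^{k,i}$. ∎

Inequality (3) is of the kind used in [4]. Inequality (4) is the usual estimate for a proximal gradient step; see [8] for this view of a sweep.

**Remark 1.** For the unconditional variant, summing (3) gives, for every $\omega\in Z^\perp$,

$$\phi(\omega)-\frac1N\sum_{k=0}^{N-1}\phi(\omega^k)\le\frac{\|\omega-\omega^0\|^2}{2\rho N}+\varepsilon_N,\qquad \varepsilon_N:=\frac1N\sum_{k=1}^N\big(E_k-\phi(\omega^{k-1})\big).\tag{6}$$

By (5), $\varepsilon_N\le2\rho\Lambda^2$ under any trimming. This is the guarantee of the subgradient method with constant step $\rho$. The issue is whether memory makes $\varepsilon_N$ small.

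## 3 Instances on which the unconditional variant stalls

We first construct a periodic sequence of vectors whose correlations have prescribed partial sums. The dimension is reduced by Maurey's sampling argument [12].

**Lemma 2.** *Let $M\ge2$ be an integer and $p=2000(M+4)$. There are $n\le C\ln^3M$ and $p$-periodic sequences $s_j\in\mathbb R^{2n}$ and $\sigma(t)\in\mathbb R$ such that*

$$s_j^\top s_{j+t}=\sigma(t)-\sigma(t-1),\qquad \sigma(-1-t)=-\sigma(t)\qquad(j,t\in\mathbb Z).$$

*The values $\sigma(0)$, $\sigma(1)$ and $\sigma(t)$ for $2\le t\le M+3$ are within $10^{-3}$ of $\frac12$, $\frac14$ and $\frac38$, respectively. Also $|\sigma(t)|\le\frac38+10^{-3}$ for $2\le t\le p-3$.*

*Proof.* Let $S(\theta)=1-\frac12\cos\theta+\frac14\cos2\theta$, which lies in $(0,2)$. For $1\le a<p$ put

$$\theta_a=\frac{2\pi a}p,\qquad m_a=\frac{S(\theta_a)}{2p\sin(\theta_a/2)},\qquad \bar\sigma(t)=\sum_a m_a\sin\big((t+\tfrac12)\theta_a\big).$$

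Since $m_a\le1/(2\min\{a,p-a\})$, the total mass $\Xi:=\sum_a m_a$ is at most $1+\ln p$. By orthogonality of the characters of $\mathbb Z_p$,

$$\bar\sigma(t)-\bar\sigma(t-1)=\frac1p\sum_{a=1}^{p-1}S(\theta_a)\cos(t\theta_a)=c_t-\frac3{4p},$$

where $(c_0,c_1,c_2)=(1,-\frac14,\frac18)$ and $c_t=0$ for $3\le t\le p-3$. We also have $\bar\sigma(-1)=-\bar\sigma(0)$. Hence $\bar\sigma(t)+3(2t+1)/(8p)$ equals $\frac12$ for $t=0$, $\frac14$ for $t=1$, and $\frac38$ for $2\le t\le p-3$. So $\bar\sigma$ satisfies the required estimates with half the tolerance.

Draw $\vartheta_1,\dots,\vartheta_n$ independently, each equal to $\theta_a$ with probability $m_a/\Xi$, and set

$$\sigma(t)=\frac\Xi n\sum_{i=1}^n\sin\big((t+\tfrac12)\vartheta_i\big).$$

By Hoeffding's inequality, the event $|\sigma(t)-\bar\sigma(t)|>\frac12 10^{-3}$ has probability at most $2\exp(-10^{-6}n/(8\Xi^2))$. If $n>8\cdot10^6\,\Xi^2\ln(2p)$, some draw avoids this event for all $p$ residues $t$. Fix such a draw, put $q_i=(2\Xi/n)\sin(\vartheta_i/2)>0$, and let

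$$s_j=\big(\sqrt{q_i}\cos j\vartheta_i,\ \sqrt{q_i}\sin j\vartheta_i\big)_{i=1}^n .$$

Then $s_j^\top s_{j+t}=\sum_iq_i\cos t\vartheta_i=\sigma(t)-\sigma(t-1)$. ∎

**Proposition 1.** *For each integer $M\ge2$ there is a two-scenario instance of (1) with $X$ finite, $d\le C\ln^3M$, $\Lambda=2$ and a dual solution of norm at most $1$. There is also an initial set $D^1$ such that, for $\rho=1$, $\omega^0=0$, $z^0=0$ and every $t_{\max}$, the following hold.*

1. *For the untrimmed unconditional variant, $\phi\le\zeta-\frac1{10}$ on the linear span of $\omega^0,\dots,\omega^M$.*
2. *For the unconditional variant with memory $\mu$, $2\le\mu\le M$, the sequence $\{\omega^k\}$ is periodic, and $\phi\le\zeta-\frac1{10}$ on its linear span.*
3. *The conditional variant, under any trimming, computes a bound equal to $\zeta$ within a number of iterations depending only on $\gamma$.*

*Proof.* **The instance.** With $s_j$ and $\sigma$ from Lemma 2, define

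$$\nu=\frac{\sigma(0)-\sigma(1)}{3\sigma(0)-\sigma(1)},\qquad h(t)=(1-\nu)\sigma(t-1)+\nu\,\sigma(t-2).$$

This choice gives $h(1)=h(2)$ exactly, and $|\nu-\frac15|\le10^{-3}$. Up to errors of at most $0.003$, the $p$-periodic function $h$ takes the following values.

| $t$ | $-1$ | $0$ | $1,\ 2$ | $3$ | $4,\dots,M+3$ | $4,\dots,p-2$ |
|---|---|---|---|---|---|---|
| $h(t)$ | $-0.275$ | $-0.45$ | $0.3$ | $0.35$ | $0.375$ | at least $-0.375$ |

Append a zero coordinate to each $s_j$, and let $v$ be the unit vector of the new coordinate. Let $Y$ consist of the following pairs $(b,u)$ of a cost and a vector:

$$a_j:=(h(-j),s_j)\ \ (j\in\mathbb Z_p),\qquad(-0.44,\,v),\qquad(-0.39,\,0),\qquad(1,\,0).$$

Take $X=Y\times Y$, $f=b_1+b_2$, $Qx=(u_1,-u_2)$ and $Z=\{(z,z)\}$. Then $d=2n+1$. Since $\|s_j\|^2=2\sigma(0)\le1.002$, we may take $\Lambda=2$. Multipliers have the form $(w,-w)$, and

$$\phi(w,-w)=2\min_{(b,u)\in Y}(b+w^\top u).\tag{7}$$

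In each block, let $D^1$ be the hull of $a_{-2},a_{-1},a_0$ and $(1,0)$.

Define $w^0=0$ and $w^{k+1}=w^k+(1-\nu)s_k+\nu s_{k-1}$. Lemma 2 gives $s_j^\top(w^{k+1}-w^k)=h(k+1-j)-h(k-j)$, and therefore

$$h(-j)+s_j^\top w^k=h(k-j).\tag{8}$$

By the table and $v^\top w^k=0$, the unique minimizer in (7) at $w^k$ is $a_k$. In particular, $D^1$ meets the precondition of Algorithm 1.

Let $w^*=\frac12w^1+0.07v$ and $\omega^*=(w^*,-w^*)$, so that $\|\omega^*\|\le1$. The table gives $\frac12(h(t)+h(t+1))\ge-0.378$ for every $t$. By (8),

$$b+(w^*)^\top u\ge-0.378\quad\text{on }Y':=Y\setminus\{(-0.39,0)\}.\tag{9}$$

The point $(-0.39,0)$ forces $\phi\le-0.78$ everywhere. Thus $\zeta=-0.78$ and $\omega^*$ is optimal. The point $(-0.44,v)$ forces $\phi(w,-w)\le\zeta-\frac1{10}$ whenever $v^\top w=0$.

**Parts 1 and 2.** Let $A_k$ be the hull of $(1,0)$ and the points $a_j$ with $k-M-2\le j\le k$. Suppose that $\omega^k=(w^k,-w^k)$, $z^k=0$, and

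$$(a_{k-1},a_{k-1}),\ (a_k,a_k)\in D^{k+1}\subseteq A_k\times A_k.\tag{10}$$

In each block, the first sweep of iteration $k+1$ has objective $b+(w^k)^\top u+\frac12\|u\|^2$. Its gradient at $\bar a=(1-\nu)a_k+\nu a_{k-1}$ is the linear form $b+(w^{k+1})^\top u$. By (8), this form equals $h(1)=h(2)\le0.303$ at $a_k$ and $a_{k-1}$, and is at least $0.347$ at the other generators of $A_k$.

Hence $\bar a$ minimizes the objective over $A_k$. It is the only minimizer, because strict convexity determines $u$ and the optimal value then determines $b$. So $x^{k+1,1}=(\bar a,\bar a)$. Its image under $Q$ lies in $Z^\perp$, so $z$ stays zero and all later sweeps repeat the first. It follows that

$$\omega^{k+1}=(w^{k+1},-w^{k+1}),\qquad z^{k+1}=0,\qquad\widehat x^{k+1}=(a_{k+1},a_{k+1}).$$

By induction, (10) holds for $k\le M$ in the untrimmed run, and for every $k$ in a run with memory $2\le\mu\le M$. All $w^k$ are orthogonal to $v$, which gives the stated bounds. They lie in the span of the $s_j$, so (8) shows that they are $p$-periodic.

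**Part 3.** Suppose that the bounds of iterations $1,\dots,K$ are all below $\zeta$. By (7), no block of $\widehat x^1,\dots,\widehat x^K$ equals $(-0.39,0)$. Thus $x^k\in\operatorname{conv}(Y')^2$ for $k\le K$, and (9) gives

$$f(x^k)+(\omega^*)^\top r^k\ge\zeta+0.024.\tag{11}$$

We now follow the standard count for bundle methods [7, 11]. At a serious step, (3) yields

$$\|\omega^k-\omega^*\|^2-\|\omega^{k-1}-\omega^*\|^2\le2(E_k-\zeta)\le2\delta_k\le\tfrac2\gamma\big(\phi(\omega^k)-\phi(\omega^{k-1})\big).$$

Since $\zeta-\phi(0)\le\frac12$, all multipliers satisfy $\|\omega^k-\omega^*\|\le R:=\sqrt{1+1/\gamma}$.

Let $\beta_k=f(x^k)+(\omega^{k-1})^\top r^k-\phi(\omega^{k-1})\ge0$. Then $\delta_k=\beta_k+\|r^k\|^2$, while (11) gives $\beta_k+R\|r^k\|\ge0.024$. Hence $\delta_k\ge\delta:=(0.012/R)^2$ for $k\le K$, and at most $1/(2\gamma\delta)$ of these steps are serious.

At a null step $k\le K$, the derivative of $L_1(\cdot,z^k,\omega^{k-1})$ at $x^k$ along $\widehat x^k-x^k$ is

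$$\phi(\widetilde\omega^k)-E_k-\tfrac12\|r^k\|^2\le-\Gamma,\qquad\Gamma:=(1-\gamma)\delta .$$

The second derivative is at most $16$, so the step length $\Gamma/16$ shows that $E_{k+1}\le E_k-\Gamma^2/32$. By Lemma 1, $E_k-\phi(\omega^{k-1})$ is at most $8$ when a run of null steps begins, and it remains nonnegative. Each such run therefore has length at most $256/\Gamma^2$. This gives $K\le(1+1/(2\gamma\delta))(1+256/\Gamma^2)$. ∎

**Remark 2.** The failure holds on the whole span of the multipliers, so averaging them does not help. The point $(1,0)$ is included so that the initialization hypothesis of [3] holds.

**Remark 3.** Multiplying the costs by $\rho$ gives the same behavior for penalty $\rho$, with gap $\rho/10$. The error term $O(\rho\Lambda^2)$ of Remark 1 is therefore the best dimension-free one, even without trimming. Its growth with $\rho$ is consistent with Test 1 of [4].

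## 4 Convergence of the untrimmed unconditional variant

Throughout this section the run is untrimmed and unconditional. Dividing $Q$ and $z$ by $\Lambda$, $\omega$ by $\rho\Lambda$, and $f$ by $\rho\Lambda^2$, we assume in the lemmas that $\rho=\Lambda=1$.

Put $\Delta_k:=\zeta-\phi(\omega^k)\ge0$. By (3) and (5), for all $k,l\ge0$,

$$\|\omega^{k+1}-\omega^l\|^2-\|\omega^k-\omega^l\|^2\le2(\Delta_l-\Delta_k+2).\tag{12}$$

Fix $N$ and define

$$\Delta_{\max}:=\max_{k<N}\Delta_k,\qquad W_T:=\sum_{k=0}^{N-1-T}\|\omega^{k+T}-\omega^k\|^2 .$$

The argument has two halves. If the residuals $\chi_k$ stay large, memory forces the multipliers to spread like a random walk, with $W_T$ of order $NT$ at every scale $T$. On the other hand, (12) allows such spreading on only about $\sqrt d$ dyadic scales.

**Lemma 3.** *For $1\le T<N$,*

$$\frac T2\sum_{l=1}^N\chi_l^2\le W_T+4N+T^2(\Delta_{\max}+4).$$

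*Proof.* Let $1\le j<l$. Nothing is discarded, so $x^j\in D^l$ and (4) applies at iteration $l$ with $x=x^j$. For $e=e^{l,i}$ we have $Pe=z^{l,i}-z^{l,i-1}$, and so

$$e^\top(Qx^j-z^{l,i-1})-\tfrac12\|Pe\|^2=e^\top r^j+\tfrac12\big(\|z^j-z^{l,i-1}\|^2-\|z^j-z^{l,i}\|^2\big).$$

Rewrite $f(x^j)+(\omega^{l-1})^\top r^j$ by (3), and average over $i$. With $\bar e^l$ the mean of the $e^{l,i}$, we obtain

$$\begin{aligned}\tfrac12\chi_l^2\le{}&E_j-E_l+\tfrac12\big(\|\omega^{l-1}-\omega^{j-1}\|^2-\|\omega^{l-1}-\omega^j\|^2\big)+(\bar e^l)^\top(\omega^j-\omega^{j-1})\\&+\tfrac1{2t_{\max}}\big(\|z^j-z^{l-1}\|^2-\|z^j-z^l\|^2\big).\end{aligned}$$

Sum over $T<l\le N$ and $l-T\le j<l$. The terms on the right fall into three groups.

- For fixed $l$, the terms in $\omega$ telescope to $\frac12\|g\|^2+(\bar e^l)^\top g\le\|g\|^2+2$, where $g=\omega^{l-1}-\omega^{l-1-T}$. Their total is at most $W_T+2N$.
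- For fixed $j$, the terms in $z$ telescope to at most $2$. Their total is at most $2N$.
- For a fixed lag $l-j$, the terms $E_j-E_l$ cancel except for at most $T$ differences. By Lemma 1, each $E_l$ lies in $[\zeta-\Delta_{\max},\zeta+2]$. Their total is at most $T^2(\Delta_{\max}+2)$.

The omitted indices $l\le T$ add at most $2T^2$ to the left side. ∎

Next we show that large gaps are rare. Comparison with an earlier iterate is a device from the last-iterate analysis of subgradient methods [13].

**Lemma 4.** *Let $\Phi(\lambda):=\sum_{k<N}(\Delta_k-\lambda)_+$. Then $\Phi(\Delta_0+a)\le4Ne^{-a/4}$ for $a\ge0$. In particular, $\Delta_{\max}\le\Delta_0+4\ln N+4$.*

*Proof.* Let $\lambda\ge\Delta_0$, and let $j+1,\dots,l$ be a maximal run of indices below $N$ with $\Delta_k>\lambda$. Then $j\ge0$ and $\Delta_j\le\lambda$. Summing (12) over $k=j,\dots,l$ with reference point $\omega^j$ gives

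$$\sum_{k=j+1}^l(\Delta_k-\lambda)\le\sum_{k=j}^l(\Delta_k-\Delta_j)\le2(l-j+1)\le4(l-j).$$

Adding over all runs gives $\Phi(\lambda)\le4\,\#\{k<N:\Delta_k>\lambda\}$. Thus $\Phi(\Delta_0)\le4N$, and $\Phi\le-4\Phi'$ almost everywhere on $[\Delta_0,\infty)$. Integration proves the first claim. Taking $a=4\ln N$ proves the second. ∎

**Lemma 5.** *Suppose that $\eta:=\sqrt d/\ln N\le1$, and put $B:=4\big(\Delta_0+4\ln(1/\eta)+3\big)$ and $\mathcal H:=\sum_{T\le\sqrt N}1/T$. Then*

$$\sum_{T\le\sqrt N}\frac{W_T}{T^2}\le CBN\big(\sqrt d+\eta\mathcal H\big).$$

*Proof.* Let $\lambda=B/4-2$, and call an index $k<N$ *good* if $\Delta_k\le\lambda$. The index $0$ is good. Lemma 4 gives $\Phi(\lambda)\le\Phi(\lambda-1)\le4N\eta$, so at most $4N\eta$ indices are not good. By (12),

$$\|\omega^{k+T}-\omega^k\|^2\le2T\big(\lambda+2+(\Delta_k-\lambda)_+\big).$$

At most $8N\eta$ pairs $(k,k+T)$ contain an index that is not good. Together they contribute at most $5BTN\eta$ to $W_T$.

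For the other pairs we pass to a curve. Let $\mathcal K$ be the convex hull of the good multipliers. For good $j<k$ and $w\in\mathcal K$,

$$\|\omega^k-w\|^2-\|\omega^j-w\|^2\le\tfrac B2(k-j).\tag{13}$$

Indeed, (12) gives this when $w$ is a good multiplier, and the left side is affine in $w$. In particular $\operatorname{diam}(\mathcal K)^2\le BN/2$.

Set $y(k)=\omega^k$ at good indices and $y(2N)=\omega^0$. Interpolate linearly, and extend with period $2N$. Between consecutive good indices $j<k$, the function $\|y(t)-w\|^2$ is convex. Its derivative is thus at most its value at the right endpoint, which by (13) is

$$\frac{\|\omega^k-w\|^2-\|\omega^j-w\|^2+\|\omega^k-\omega^j\|^2}{k-j}\le B .$$

The closing segment lasts at least $N$, so on it the derivative is at most $2\operatorname{diam}(\mathcal K)^2/N\le B$. Hence $y$, a curve in $Z^\perp$, satisfies the hypothesis of Lemma 6 in Appendix A. Integrating the derivative bound also gives $\|y(t)-y(s)\|^2\le B|t-s|$.

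For $t\in[k,k+1]$ and $\tau\in[T,T+1]$, this last estimate yields

$$\frac{\|y(k+T)-y(k)\|^2}{T^2}\le8\,\frac{\|y(t+\tau)-y(t)\|^2}{\tau^2}+\frac{12B}{T^2}.$$

Integrate over these unit squares, and sum over $k<N$ and $T\ge1$. By Lemma 6 the total is at most $144BN\sqrt d+20BN$, which bounds the contribution of the good pairs. ∎

**Proposition 2.** *Apply the untrimmed unconditional variant to (1), with any $\rho>0$ and $t_{\max}\ge1$. If $\eta=\sqrt d/\ln N\le1$, then the error in (6) satisfies*

$$\varepsilon_N\le C\rho\Lambda^2\sqrt{\eta\Big(1+\frac{\zeta-\phi(\omega^0)}{\rho\Lambda^2}+\ln\frac1\eta\Big)}.$$

*Consequently $\frac1N\sum_{k<N}\phi(\omega^k)\to\zeta$. Every limit point of $\bar x^N:=\frac1N\sum_{k=1}^Nx^k$ minimizes $f$ over $\{x\in\operatorname{conv}(X):Qx\in Z\}$.*

*Proof.* Normalize as above. Divide the inequality of Lemma 3 by $T^2$ and sum over $T\le\sqrt N$. Lemmas 4 and 5 give

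$$\frac{\mathcal H}2\sum_{l=1}^N\chi_l^2\le CBN(\sqrt d+\eta\mathcal H)+7N+\sqrt N(\Delta_0+4\ln N+8).$$

Since $\mathcal H\ge\frac12\ln N$, it follows that $\frac1N\sum_l\chi_l^2\le CB\eta$. By (5) and the Cauchy–Schwarz inequality, $\varepsilon_N\le C\sqrt{B\eta}$, which is the stated bound.

Letting $N\to\infty$ in (6), and then taking the supremum over $\omega$, proves convergence of the averaged bounds.

Finally, $(I-P)Q\bar x^N=(\omega^N-\omega^0)/N$, which tends to zero by (12). Taking $\omega=0$ in (3) gives $f(\bar x^N)\le\zeta+\varepsilon_N+\|\omega^0\|^2/(2N)$. Every limit point is therefore feasible with value at most $\zeta$, and so is optimal by weak duality. ∎

We can now prove (2). Under its normalization $\phi$ is $2$-Lipschitz, so $\zeta-\phi(\omega^0)\le2$. Proposition 2 and (6) give accuracy $\epsilon$ once $\eta\le c\epsilon^2/\ln(1/\epsilon)$, which is the upper bound. The lower bound is Proposition 1 with $M=\lceil\exp(cd^{1/3})\rceil$.

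**Remark 4.** Both bounds hold for the proximal cutting plane method on Lipschitz convex functions that attain their minimum. For the upper bound, change signs, take $Z=\{0\}$, and let $X$ list the cuts generated up to iteration $N$ together with the constant cut at the optimal value. For the lower bound, use one block of the instance in Proposition 1, which halves the gap.

## 5 Conclusion and future work

With a fixed penalty, complete memory can replace the serious step condition in every finite dimension, and the worst-case cost of doing so is stretched-exponential in the number of relaxed constraints. A window of recent points cannot replace it, unless the window is itself superpolynomially long. Proposition 1 also separates SDM-GS-ALM from FW-PH with $\alpha=0$ and one simplicial decomposition step, on instances covered by both convergence theories.

The exponents $1/3$ and $1/2$ in (2) do not match, and we have not determined the true one. The lower bound is in terms of $d$, not of the encoding length of $X$. Its constants are large, so it makes no prediction for instances of the size tested in [4]. Convergence of the last bound for general compact $X$, nonlinear objectives, and adaptive penalties are left for future work.

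## Appendix A: A technical lemma on curves

**Lemma 6.** *Let $y:\mathbb R\to\mathbb R^d$ be Lipschitz with period $\ell$. Suppose that $\partial_t\|y(t)-y(s)\|^2\le B$ for almost every $t$ and every $s$. Then*

$$\frac1\ell\int_0^\ell\!\!\int_0^\infty\frac{\|y(t+\tau)-y(t)\|^2}{\tau^2}\,d\tau\,dt\le9B\sqrt d .$$

The proof uses a classical stopping argument for martingale square functions [5]. A Cauchy–Schwarz inequality turns it into a bound of one quantity by its own square root.

*Proof.* Assume that $y$ is not constant, and scale so that $B=1$. Then $\|y(t)-y(s)\|^2\le|t-s|$. The function

$$u(t,s):=1-\partial_t\|y(t)-y(s)\|^2$$

is bounded and nonnegative, and has mean $1$ in $t$ over a period.

**Smoothing.** Let $\xi,\xi'$ be independent standard normal variables. For $a,b>0$ define

$$U_{a,b}(t,s)=\mathbb E\,u(t+\sqrt a\,\xi,\ s+\sqrt b\,\xi'),\qquad g_a(t)=\mathbb E\,y'(t+\sqrt a\,\xi).$$

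The only term of $u$ that depends on $s$ is $2y'(t)^\top y(s)$. Hence

$$\partial_sU_{a,b}(t,s)=2g_a(t)^\top g_b(s).\tag{14}$$

Gaussian integration by parts gives

$$U_{b,b}(t,t)\le1+\mathbb E\,|\xi|\,|\xi-\xi'|\le3.\tag{15}$$

For $0<a\le b$, let $\mathbf S_{b,a}(t)=\mathbb E\,(g_ag_a^\top)(t+\sqrt{b-a}\,\xi)$. Using the Frobenius inner product, define for $0<\kappa\le1$

$$R_\kappa(b;t,s)=\int_0^b\big\langle\mathbf S_{\kappa b,\kappa a}(t),\mathbf S_{b,a}(s)\big\rangle\,da,\qquad V=\sup_{b,t}R_1(b;t,t).$$

Since $y'$ is bounded and periodic with mean zero, $g_a$ is bounded and decays exponentially in $a$, uniformly in $t$. So $0<V<\infty$. The Cauchy–Schwarz inequality and a change of variable give

$$R_\kappa(b;t,s)\le\bar R:=\kappa^{-1/2}V\qquad\text{for all }b,t,s.\tag{16}$$

**Stopping.** We claim that

$$R_\kappa(b;t,s)\le\sqrt{\bar R}\;U_{\kappa b,b}(t,s).\tag{17}$$

Let $\beta,\beta'$ be independent Brownian motions started at $t,s$, with variances $\kappa$ and $1$ per unit time. For $0\le\tau<b$ put

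$$\mathcal M_\tau=U_{\kappa(b-\tau),\,b-\tau}(\beta_\tau,\beta'_\tau),\qquad \mathcal A_\tau=\int_0^\tau\big(g_{\kappa(b-r)}(\beta_r)^\top g_{b-r}(\beta'_r)\big)^2dr ,$$

and extend both to $\tau=b$ by their limits. Then $\mathcal M$ is a bounded, continuous, nonnegative martingale. By Itô's formula and (14), its quadratic variation is at least $4\mathcal A$. By independence, $\mathbb E\mathcal A_b=R_\kappa(b;t,s)$.

Let $K=2\sqrt{\bar R}$. If $\mathcal M_0\ge K$, then (17) follows from (16). Otherwise, let $\tau_*$ be the first time $\mathcal M$ reaches $K$, or $b$ if it never does. Optional stopping gives

$$4\,\mathbb E\mathcal A_{\tau_*}\le\mathbb E\mathcal M_{\tau_*}^2\le K\mathcal M_0,\qquad\mathbb P(\tau_*<b)\le\mathcal M_0/K .$$

The strong Markov property and (16) give $\mathbb E(\mathcal A_b-\mathcal A_{\tau_*})\le\bar R\mathcal M_0/K$. Therefore

$$\mathbb E\mathcal A_b\le\mathcal M_0\big(K/4+\bar R/K\big)=\mathcal M_0\sqrt{\bar R},$$

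which is (17).

Now take $\kappa=1$ and $s=t$ in (17). With (15) we get $V\le3\sqrt V$, and so $V\le9$.

**Summing over scales.** Let $\Sigma_a$ be the mean of $g_ag_a^\top$ over a period. Average (17) over $t$ and $s$, and let $b\to\infty$. Since $U$ has mean $1$,

$$\int_0^\infty\langle\Sigma_{\kappa a},\Sigma_a\rangle\,da\le3\kappa^{-1/4}.$$

The matrix $H=\int_0^\infty a^{-1/2}\Sigma_a\,da$ therefore satisfies

$$\|H\|_F^2=2\int_0^1\kappa^{-1/2}\int_0^\infty\langle\Sigma_{\kappa a},\Sigma_a\rangle\,da\,d\kappa\le6\int_0^1\kappa^{-3/4}\,d\kappa=24 .$$

Hence $\operatorname{tr}H\le\sqrt{24d}$. This is the only place where the dimension enters.

Expand $y(t)=\sum_\theta\widehat y_\theta e^{\mathrm i\theta t}$ over $\theta\in(2\pi/\ell)\mathbb Z$. Then $\operatorname{tr}\Sigma_a=\sum_\theta\theta^2e^{-a\theta^2}\|\widehat y_\theta\|^2$, so

$$\operatorname{tr}H=\sqrt\pi\sum_\theta|\theta|\,\|\widehat y_\theta\|^2 .$$

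By Parseval's identity, the integral in the statement equals $\pi\sum_\theta|\theta|\,\|\widehat y_\theta\|^2$. It is thus at most $\sqrt{24\pi d}<9\sqrt d$. ∎
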